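# Limits of convex loss minimization for sparse precision matrix estimation

Claude

*Autonomous unpublished manuscript*

## Summary

Zhang & Zou (2014) proposed estimating a sparse precision matrix by penalizing a convex loss whose minimizer is the inverse covariance matrix. We ask how much can be gained from the choice of loss. We first show that if such a loss is smooth and affine in the covariance matrix, then its Hessian at the minimizer is within a factor of two of that of a weighted D-trace loss.

We then suppose that the loss is also invariant under relabelling and sign changes of the variables. It is combined with the lasso, or with reweighted lasso steps for a folded concave penalty, using any nonrandom tuning parameter. Consider $n$ Gaussian observations in dimension $p$, with $n^3\le p\le\exp(n^{1/5})$, and precision matrices with at most $d$ nonzero entries per column and eigenvalues in a sufficiently wide fixed interval. For large $n$ and $d$, every such estimator has worst-case elementwise error of order at least $\min\{1,d(\log p/n)^{1/2}\}$. All of them therefore need $n\gg d^2\log p$ for uniform consistency, although $n\gg d\log p$ is known to suffice.

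*Some key words:* D-trace loss; Folded concave penalty; Graphical lasso; Lower bound; Precision matrix; Proper scoring rule.

## 1. Introduction

Suppose that we observe $n$ independent vectors from $N_p(0,\Sigma^*)$, and that $\Theta^*=(\Sigma^*)^{-1}$ has at most $d$ nonzero entries in each column. One family of estimators of $\Theta^*$ treats the columns separately (Meinshausen & Bühlmann, 2006; Liu & Luo, 2015). Another minimizes a single penalized loss over positive-definite matrices, and includes the graphical lasso (Yuan & Lin, 2007; Friedman et al., 2008). Zhang & Zou (2014) observed that the Gaussian likelihood is only one of many losses available to the second family, and introduced the D-trace loss as an alternative.

The guarantees for the two families differ. Under bounded eigenvalues, Ren et al. (2015) used regressions to obtain elementwise consistency when $n\gg d\log p$. The guarantees for the graphical lasso (Ravikumar et al., 2011), for its nonconvex variants (Loh & Wainwright, 2017) and for the D-trace estimator all ask for $n$ of order $d^2\log p$, along with further conditions. The gap could be due to the proofs, the penalty or the particular loss.

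Existing negative results do not decide the matter, because they treat specific losses (Meinshausen, 2008; Heinävaara et al., 2016; Lin et al., 2016). Zhang et al. (2017) proved lower bounds over a class of penalties, but for least squares regression. General losses for covariance models were studied by Zwiernik (2023), and convex losses for real-valued parameters by Finocchiaro & Frongillo (2018).

We show that the gap persists throughout a broad class of losses. Theorem 1 describes the curvature of every smooth convex loss that is affine in the covariance matrix and uniquely minimized at its inverse. For losses that also treat the variables symmetrically, Theorem 2 turns this description into a finite-sample lower bound for the lasso and its reweighted versions. When $n^3\le p\le \exp(n^{1/5})$, the bound holds for every nonrandom tuning parameter. If also $n\ge d^2\log p$, it exceeds the attainable rate by a factor of order $d$. Theorem 3 shows that, at the usual or larger penalty levels, thresholding a lasso estimator can require $n$ of order $d^3\log p$ to recover edges of size $d^{-1/2}$. We also answer the question on irrepresentability that Zhang & Zou (2014) left open.

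## 2. Methodology

### 2·1. The class of losses

Let $\mathcal S(p)$ be the cone of positive-definite matrices, and let $\langle X,Y\rangle=\mathrm{tr}(XY^{\mathrm T})$. We consider losses $L(\Theta,\Sigma)$ under the following conditions.

*Condition 1.* For each $\Sigma\in\mathcal S(p)$, the function $L(\cdot,\Sigma)$ is convex and twice continuously differentiable on $\mathcal S(p)$.

*Condition 2.* Its unique minimizer is $\Sigma^{-1}$.

*Condition 3.* We have $L(\Theta,\Sigma)=\langle A(\Theta),\Sigma\rangle+b(\Theta)$, where $A(\Theta)$ is a symmetric matrix.

*Condition 4.* We have $L(Q\Theta Q^{\mathrm T},Q\Sigma Q^{\mathrm T})=L(\Theta,\Sigma)$ for all signed permutation matrices $Q$, and $\nabla b(I)=-I$.

Conditions 1 and 2 are those of Zhang & Zou (2014). Condition 3 is our formal version of their requirement that the loss be built directly from $\Sigma$. It makes the empirical loss an average over the observations, and it is the Bregman form familiar from proper scoring rules (Frongillo & Kash, 2015). The invariance in Condition 4 makes $\nabla b(I)$ a multiple of $I$, which is negative by Theorem 1. The last requirement therefore only fixes the scale of the loss.

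All four conditions hold for the Gaussian loss $\langle\Theta,\Sigma\rangle-\log\det\Theta$ and for the D-trace loss $\langle\Theta^2,\Sigma\rangle/2-\mathrm{tr}\,\Theta$. They also hold for the pseudolikelihood $\sum_j\{(\Theta\Sigma\Theta)_{jj}/\Theta_{jj}-\log\Theta_{jj}\}$ and for convex combinations of these losses. The loss may depend on $n$, $p$ and $d$.

### 2·2. The class of estimators

Let $\hat\Sigma=n^{-1}\sum_i x_ix_i^{\mathrm T}$. A weight function is a nonincreasing map $w:[0,\infty)\to[0,1]$ with $w(0)=1$ and $w(1/2)\ge1/2$. Given a nonrandom $\lambda>0$ and $\epsilon\ge0$, put $\hat\Theta^0=0$ and

$$
\hat\Theta^s\in\mathop{\arg\min}_{\Theta\in\mathcal S(p),\ \Theta\succeq\epsilon I}\ L(\Theta,\hat\Sigma)+\lambda\sum_{i\ne j}w\big(|\hat\Theta^{s-1}_{ij}|/\lambda\big)\,|\Theta_{ij}|\qquad(s=1,\dots,p).\tag{1}
$$

Then $\hat\Theta^1$ is the lasso penalized estimator. Later steps give the local linear approximation algorithm (Zou & Li, 2008; Fan et al., 2014) for the penalties of Fan & Li (2001) and Zhang (2010). Our results apply to every choice of minimizers. If a minimizer fails to exist, we regard the error as infinite from that step on.

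## 3. Theoretical results

### 3·1. Notation

We write $\|X\|$, $\|X\|_{\mathrm F}$, $\|X\|_\infty$ and $\|X\|_1$ for the operator, Frobenius, elementwise maximum and elementwise $\ell_1$ norms. Put $\omega=(\log p/n)^{1/2}$. Let $\mathcal G(d,M)$ consist of the precision matrices with eigenvalues in $[1/M,M]$ and at most $d$ nonzero entries per column. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

Let $H_\Theta(\Delta,Y)=\langle\Gamma_\Theta\Delta,Y\rangle$ be the Hessian of $L(\cdot,\Theta^{-1})$ at $\Theta$, acting on symmetric matrices. Norms and eigenvalues of $\Gamma_\Theta$ refer to the Frobenius inner product. Finally, let $K(\Theta)=-\nabla b(\Theta)$.

### 3·2. The curvature of a convex loss

**Theorem 1.** *Assume Conditions 1–3, and let $\Theta\in\mathcal S(p)$, $\Sigma=\Theta^{-1}$ and $K=K(\Theta)$. Then $K$ is positive definite and the following hold:*

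(a) *$H_\Theta(uu^{\mathrm T},vv^{\mathrm T})\le0$ whenever $u^{\mathrm T}\Sigma v=0$;*

(b) *for every symmetric $\Delta$,*
$$\mathrm{tr}(K\Delta\Sigma\Delta)\le H_\Theta(\Delta,\Delta)\le2\,\mathrm{tr}(K\Delta\Sigma\Delta).$$

For fixed $K$, the form $\mathrm{tr}(K\Delta\Sigma\Delta)$ is the Hessian of the weighted D-trace loss $\mathrm{tr}(K\Theta\Sigma\Theta)/2-\mathrm{tr}(K\Theta)$. Both constants in (b) are sharp. The Gaussian and D-trace losses attain the lower bound, and the pseudolikelihood attains the upper bound when $\Delta$ has zero diagonal. Part (a) is a form of cross-positivity in the sense of Schneider & Vidyasagar (1970).

**Corollary 1.** *Under Conditions 1–3, if $\Theta$ has condition number $\kappa$, then $\Gamma_\Theta$ has condition number at least $(\kappa+1/\kappa)/2$.*

The D-trace and Gaussian losses give $\kappa$ and $\kappa^2$. The D-trace loss is thus the best conditioned loss in the class, up to a factor of two.

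### 3·3. Rates of convergence

**Theorem 2.** *There are absolute constants $c,C,C_1,M$ such that the following hold for Gaussian data, every loss satisfying Conditions 1–4, every weight function and every $0\le\epsilon\le c$.*

(a) *Let $\lambda\ge C_1\omega$, $d\ge C$, $p\ge Cd$ and $n\ge C\log p$. There is a $\Theta^*\in\mathcal G(d,M)$ with unit diagonal and $\|\Theta^*-I\|\le1/10$, depending only on $(p,d,\lambda)$, such that with probability at least $1-C/p$,*
$$\min_{1\le s\le p}\|\hat\Theta^s-\Theta^*\|_\infty\ge c\min(d\lambda,1).$$

(b) *Let $\lambda\le C_1\omega$, $n\ge C$ and $n^3\le p\le\exp(n^{1/5})$. There is a diagonal $\Theta^*\in\mathcal G(1,M)$ such that with probability at least $0{\cdot}99$,*
$$\min_{1\le s\le p}\|\hat\Theta^s-\Theta^*\|_\infty\ge1/M.$$

The two parts together cover all tuning parameters. If $d>n$, we apply part (a) with $n$ in place of $d$.

**Corollary 2.** *Let $n,d\ge C$ and $n^3\le p\le\exp(n^{1/5})$. For every loss, weight function and $\epsilon$ as in Theorem 2, and every nonrandom $\lambda>0$,*

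$$
\sup_{\Theta^*\in\mathcal G(d,M)}\mathrm{pr}\Big[\min_{1\le s\le p}\|\hat\Theta^s-\Theta^*\|_\infty\ge c\min\big\{d(\log p/n)^{1/2},1\big\}\Big]\ge0{\cdot}99 .
$$

For comparison, suppose that $d\omega^2$ is at most a small constant depending on $M$. Theorem 3 of Ren et al. (2015) gives an estimator whose elementwise error is $O\{\max(\omega,d\omega^2)\}$ with probability tending to one, uniformly over $\mathcal G(d,M)$. In the setting of Corollary 2, the estimators (1) therefore lose a factor of order $d$ when $n\ge d^2\log p$. When $d\log p\ll n\le d^2\log p$, none of them is uniformly consistent, although uniformly consistent estimation is possible.

A second comparison is with the estimator of Liu & Luo (2015), which minimizes the lasso penalized D-trace criterion one column at a time. The standard lasso argument (Bickel et al., 2009; Raskutti et al., 2010) bounds the Euclidean error of each column by $O(d^{1/2}\omega)$ on $\mathcal G(d,M)$. For $n\ge d^2\log p$, joint minimization over symmetric matrices is thus worse by a factor of order $d^{1/2}$.

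The example behind Theorem 2(a) consists of several stars, two of which have their leaves joined by weak edges. The penalty biases each of these roughly $d^2$ edges by order $\lambda$. Theorem 1(a) forces a fraction of order $1/d$ of each bias onto the entry joining the two centres, always with the same sign. The result is a false edge of size $d\lambda$. There is no conflict with oracle results for folded concave penalties, which require the nonzero entries to exceed $\lambda$.

### 3·4. Graph recovery

For the lasso, the false edge survives thresholding even when all the true edges are strong.

**Theorem 3.** *Assume Gaussian data, Conditions 1–4 and $0\le\epsilon\le c$. Let $\lambda\ge C_1\omega$, $p\ge Cd$ and $C\log p\le n\le c\,d^3\log p$. There is a $\Theta^*\in\mathcal G(d,10/9)$, with all nonzero entries at least $cd^{-1/2}$ in absolute value, such that with probability at least $1-C/p$ no $\tau\ge0$ makes $\{(i,j):i\neq j,\ |\hat\Theta^1_{ij}|>\tau\}$ equal to the true edge set.*

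By the bound quoted above, thresholding the estimator of Ren et al. (2015) recovers such graphs once $n$ exceeds a multiple of $d^{3/2}\log p$.

Let $S$ be the support of $\Theta^*$. The irrepresentability constant of a $p^2\times p^2$ matrix $\Gamma$ is $\max_{e\notin S}\|\Gamma_{e,S}\Gamma_{S,S}^{-1}\|_1$, and the irrepresentability condition requires it to be less than one. Zhang & Zou (2014, § 6) asked whether the condition for the Gaussian loss always implies that for the D-trace loss. It does not.

**Proposition 1.** *There is a sequence of precision matrices along which the irrepresentability constant of $\Sigma^*\otimes\Sigma^*$ tends to zero, while that of $(\Sigma^*\otimes I+I\otimes\Sigma^*)/2$ tends to infinity.*

## 4. Discussion

In the setting of Corollary 2, no choice of loss brings the estimators (1) to the attainable elementwise rate. Separate regressions, which are not of the form (1), do attain it.

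The lower bounds do not cover data-driven tuning, debiased estimators, losses that violate Condition 4, or local minimizers of a nonconvex criterion that are not produced by (1). Nor do we claim that some loss attains the rate $d\omega$ over all of $\mathcal G(d,M)$. Theorem 1 needs no invariance, so it may be useful for removing Condition 4.

## Appendix: technical proofs

### Proofs of Theorem 1 and Corollary 1

Write $\Sigma=\Theta^{-1}$ and $A_v=v^{\mathrm T}Av$, and let primes denote derivatives. In Condition 1, let the covariance argument tend to zero, and then let it grow along $vv^{\mathrm T}$. This shows that $b$ and every $A_v$ are convex. Hence $b''\ge0$ and $A''[\Delta,\Delta]\succeq0$.

Condition 2 gives $\langle A'[\Delta],\Sigma\rangle=\langle K,\Delta\rangle$ for all $\Theta$. Differentiating this identity, we obtain

$$
H(\Delta,Y)=\langle A'[\Delta],\Sigma Y\Sigma\rangle,\qquad H(\Delta,\Theta)=\langle K,\Delta\rangle,\qquad 0\le\langle A''[\Delta,\Delta],\Sigma\rangle\le H(\Delta,\Delta).\tag{A1}
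$$

Consequently, for any symmetric $\hat\Sigma$,

$$\nabla L(\Theta,\hat\Sigma)=\Gamma_\Theta(\Theta\hat\Sigma\Theta-\Theta).\tag{A2}$$

By (A1), the derivative of $H(X,Y)$ in the direction $Z$ is $\langle A''[X,Z],\Sigma Y\Sigma\rangle-H(X,Y\Sigma Z+Z\Sigma Y)$. Apply this to $\partial_YH(\Delta,\Delta)$ and to both sides of $\partial_\Delta H(Y,\Delta)=\partial_\Delta H(\Delta,Y)$. Eliminating $A''[\Delta,Y]$ gives

$$
\partial_YH(\Delta,\Delta)=\langle A''[\Delta,\Delta],\Sigma Y\Sigma\rangle+2H(Y,\Delta\Sigma\Delta)-2H(\Delta,Y\Sigma\Delta+\Delta\Sigma Y).\tag{A3}
$$

For invertible $R$, the loss $L(R\Theta R^{\mathrm T},R^{-\mathrm T}\Sigma R^{-1})$ again satisfies Conditions 1–3, and the conclusions of the theorem transform accordingly. It therefore suffices to prove them at $\Theta=I$.

*Part (a).* After rotating and rescaling, take $u=e_1$ and $v=e_2$. Put $P_i=e_ie_i^{\mathrm T}$ and $P=P_1+P_2$. At $\Theta=\mathrm{diag}(s,t,1,\dots,1)$, (A1) and the symmetry of $H$ give
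$$h(s,t):=H(P_1,P_2)=t^{-2}\partial_sA_{22}=s^{-2}\partial_tA_{11}.$$
By convexity, $h$ is nondecreasing in both arguments.

Along $s=t$, put $\alpha(t)=\langle A,P\rangle$. Then (A1) gives $H(P,P)=\alpha'/t^2$ and $\alpha''\le\alpha'/t$, so $\alpha'/t$ is nonincreasing. Since $H$ is positive semidefinite, for $t\ge1$ we have
$$2h(1,1)\le2h(t,t)\le H(P,P)\le\alpha'(1)/t.$$
Letting $t\to\infty$ proves (a).

*The lower bound.* Write $\Delta=\sum_i\delta_iP_i$ with orthogonal rank-one projections summing to $I$. By (a) and (A1),
$$H(\Delta,\Delta)=H(\Delta^2,I)-\tfrac12\sum_{i\ne j}H(P_i,P_j)(\delta_i-\delta_j)^2\ge\langle K,\Delta^2\rangle.$$

*The upper bound.* By Theorem 7.5 of Rockafellar (1970), $A_v(t\Theta)$ has a limit in $(-\infty,\infty]$ as $t\downarrow0$, and the limit does not depend on $\Theta\in\mathcal S(p)$. It is finite, because $\mathrm{tr}\,A(tI)$ has derivative $t^2H_{tI}(I,I)\ge0$. Subtracting a constant matrix from $A$ changes neither the conditions nor the estimators. We therefore assume from now on that $A(t\Theta)\to0$.

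For $\|\Delta\|<1$, convexity gives
$$A(tI)-A(tI-t\Delta)\preceq tA'(tI)[\Delta]\preceq A(tI+t\Delta)-A(tI).$$
Hence $\eta(t):=t^3H_{tI}(\Delta,\Delta)=t\langle A'(tI)[\Delta],\Delta\rangle$ tends to zero. Taking $Y=\Theta=tI$ in (A3) and using (A1), we find that $\eta'(t)\le2\langle A'(tI)[I],\Delta^2\rangle$. Integration yields
$$H_I(\Delta,\Delta)\le2\langle A(I),\Delta^2\rangle.$$
Convexity gives $A(I)\preceq A'(I)[I]=K$, which proves (b).

Taking $\Delta=vv^{\mathrm T}$ in these bounds, and returning to general $\Theta$, we also obtain

$$0\preceq A(\Theta)\preceq\Theta K(\Theta)\Theta\preceq2A(\Theta).\tag{A4}$$

Moreover, $A_v'[uu^{\mathrm T}]=H(uu^{\mathrm T},\Theta vv^{\mathrm T}\Theta)\le0$ when $u^{\mathrm T}v=0$. Thus

$$A_v(\Theta+B)\le A_v(\Theta)\qquad(B\succeq0,\ Bv=0).\tag{A5}$$

*Positivity of $K$.* Suppose that $v^{\mathrm T}K(I)v=0$ for a unit vector $v$. Put $\Theta_t=I+(t-1)vv^{\mathrm T}$ and $\alpha(t)=A_v(\Theta_t)$. Then $\alpha'$ is nonnegative by (A1) and nondecreasing, and $\alpha'(1)=0$ by (b). So $\alpha'=0$ on $(0,1]$. The derivative of $L(\Theta_t,I)$ is $(1-1/t)\alpha'(t)$, and its vanishing contradicts Condition 2. This proves Theorem 1.

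For Corollary 1, let $u$ and $v$ be orthonormal eigenvectors for the smallest and largest eigenvalues of $\Sigma$. Put $D=uu^{\mathrm T}+vv^{\mathrm T}/\kappa$ and $X=uv^{\mathrm T}+vu^{\mathrm T}$. Part (a), applied to $u\pm\kappa^{-1/2}v$, gives $H(D,D)\le H(X,X)/\kappa$. The result follows because $\|D\|_{\mathrm F}^2=1+\kappa^{-2}$ and $\|X\|_{\mathrm F}^2=2$. $\square$

### Proofs of Theorems 2 and 3

We state four lemmas, deduce the theorems, and then prove the lemmas. Conditions 1–4 are assumed throughout.

Write $[u,v]=uv^{\mathrm T}+vu^{\mathrm T}$. If a signed permutation $Q$ fixes $\Theta$, then $\Gamma_\Theta$ commutes with $\Delta\mapsto Q\Delta Q^{\mathrm T}$. In particular, if $\Theta$ is diagonal, each $[e_i,e_j]$ with $i\ne j$ is an eigenvector of $\Gamma_\Theta$. By Theorem 1, the eigenvalues of $\Gamma_I$ lie in $[1,2]$. By permutation symmetry, $\Gamma_I$ multiplies all matrices with zero diagonal by the same $\gamma\in[1,2]$.

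**Lemma A1.** *For each $M'\ge1$ there is a $C'$, depending only on $M'$, such that*
$$\|K(\Theta)\|\le C',\qquad\|\Gamma_\Theta-\Gamma_{\Theta'}\|\le C'\|\Theta-\Theta'\|$$
*whenever $\Theta$ and $\Theta'$ have eigenvalues in $[1/M',M']$. Hence there is an absolute $r_0\le1/10$ such that, on $\|\Theta-I\|\le r_0$, the eigenvalues of $\Gamma_\Theta$ lie in $[1/2,3]$ and $\Gamma_\Theta^{-1}$ is $C$-Lipschitz.*

Take $k$ disjoint stars with centres $1,\dots,k$ and $m$ leaves each. Let $f_a$ be $m^{-1/2}$ times the indicator vector of the leaves of star $a$, and put
$$\Theta_0=I+\mu\sum_{a=1}^k[e_a,f_a].$$

**Lemma A2.** *If $0<\mu\le r_0$ and $k\ge1+768/\mu^2$, then*
$$\Gamma_{\Theta_0}^{-1}[e_1,e_2]=g_0[e_1,e_2]+g_1\big([e_1,f_2]+[f_1,e_2]\big)+g_2[f_1,f_2],$$
*where $|g_0|,|g_1|\le2$ and $g_2\ge\mu^2/16$.*

**Lemma A3.** *There are absolute constants $C_1$ and $c_1$ with the following property. Let $U$ be a set of $N$ variables, let $\Theta^*-I$ be supported on $U\times U$ with $\|\Theta^*-I\|\le r_0/2$, and let $C_1\omega\le\lambda\le c_1/N$ and $\epsilon\le1/2$. With probability at least $1-C/p$, every $\hat\Theta^s$ exists, is unique and satisfies, on $U\times U$,*
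$$\hat\Theta^s-\Theta^*=-\Gamma_{\Theta^*}^{-1}Z^s+E+R^s,\qquad\|E\|_\infty\le\lambda/100,\quad\|R^s\|_{\mathrm F}\le C\lambda^2N^2.$$
*Here $Z^s$ is a symmetric subgradient of the penalty in (1) at $\hat\Theta^s$, supported on the off-diagonal part of $U\times U$.*

**Lemma A4.** *Let $X$ be an $n\times p$ standard Gaussian matrix with $n^3\le p\le\exp(n^{1/5})$, and let $q=\lfloor p/2\rfloor$. With probability tending to one as $n\to\infty$, uniformly in $p$, there is a matrix $B=I-V+R$ such that $XB=0$, $0\preceq B\preceq6I$ and*
$$\|V\|_1\le12p/\omega,\qquad\|V\|_{\mathrm F}\le p^{1/4},\qquad\|R\|_{\mathrm F}\le2,$$
*where $V_{ij}=0$ unless exactly one of $i,j$ is at most $q$.*

*Choice of constants.* We choose absolute constants in the following order: $\mu$ small, $k=\lceil1+768/\mu^2\rceil$, $\delta$ small, and $c_0$ small. In (A6) and (A8) below, $C$ does not depend on these choices.

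*The case $\lambda>c_0$ of Theorems 2(a) and 3.* Take $\Theta^*=I+(c_0/50)[e_1,e_2]$. By Bernstein's inequality, with probability at least $1-1/p$ we have $\|\hat\Sigma-\Sigma^*\|_\infty\le\min(\lambda,r_0)/100$. By (A2), the gradient of the loss at $\{\mathrm{diag}(\hat\Sigma)\}^{-1}$ has zero diagonal, and its other entries are at most $4|\hat\Sigma_{ij}|<\lambda$ in absolute value. Every $\hat\Theta^s$ is therefore diagonal, and both conclusions follow.

*The false edge.* Now let $C_1\omega\le\lambda\le c_0$, and let $m$ be the largest power of 3 not exceeding $\min\{d-2,\delta/(2k\lambda)\}$. Since $d$ is large and $c_0$ is small, $m$ exceeds any prescribed absolute constant. Let $U$ be the union of the stars, so that $N\le2km\le p$ and $\lambda N\le\delta$.

Let $T$ be the set of the $m^2$ pairs $(i,j)$ with $i$ a leaf of star 1 and $j$ a leaf of star 2. In both theorems $\Theta^*-\Theta_0$ will be supported on $T$ and its transpose, with operator norm at most $\delta$. Thus $\Theta^*$ has at most $m+2\le d$ nonzero entries per column, and $\|\Theta^*-I\|\le\mu+\delta\le r_0/2$. Since $\|Z^s\|_{\mathrm F}\le\lambda N$, Lemmas A1 and A3 give, on $U\times U$,

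$$
\hat\Theta^s-\Theta^*=-\Gamma_{\Theta_0}^{-1}Z^s+E+\tilde R^s,\qquad\|\tilde R^s\|_{\mathrm F}\le C\delta k\lambda m.\tag{A6}
$$

Let $\zeta_s$ be the mean of $Z^s_{ij}$ over $T$. Then $f_1^{\mathrm T}Z^sf_2=m\zeta_s$, while $|e_1^{\mathrm T}Z^sf_2|$ and $|f_1^{\mathrm T}Z^se_2|$ are at most $\lambda m^{1/2}$. If $\zeta_s\ge\lambda/6$, then Lemma A2 and $\Theta^*_{12}=0$ give

$$
-\hat\Theta^s_{12}\ge\mu^2m\lambda/96-7\lambda m^{1/2}-C\delta k\lambda m\ge\mu^2m\lambda/200,\tag{A7}
$$

because $\delta$ is small and $m$ is large.

*Proof of Theorem 2(a).* Set $\Theta^*_{ij}=\lambda/4$ on $T$, so that $\|\Theta^*-\Theta_0\|=\lambda m/4\le\delta$.

By sign symmetry, $\Gamma_{\Theta_0}^{-1}$ preserves the space of matrices supported between stars 1 and 2, and also its orthogonal complement. The component of $Z^s$ in this space has Frobenius norm at most $2\lambda m$, and $\|\Gamma_{\Theta_0}^{-1}-\Gamma_I^{-1}\|\le C\mu$. So (A6) gives, for $(i,j)\in T$,

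$$
\hat\Theta^s_{ij}+Z^s_{ij}/\gamma=\lambda/4+E_{ij}+r^s_{ij},\qquad\sum_T(r^s_{ij})^2\le C(\mu+\delta k)^2\lambda^2m^2\le10^{-6}\lambda^2m^2.\tag{A8}
$$

Call a pair good at step $s$ if $|r^s_{ij}|\le\lambda/100$, and call every pair good at step 0. At least 99% of the pairs are good at each step.

For a good pair at step $s\ge1$, the left-hand side of the equality in (A8) lies in $[0{\cdot}23\lambda,0{\cdot}27\lambda]$. Its two terms cannot have opposite signs, so $0\le\hat\Theta^s_{ij}\le\lambda/2$.

A pair that is good at steps $s-1$ and $s$ therefore has weight at least $1/2$ at step $s$. If $\hat\Theta^s_{ij}>0$, then $Z^s_{ij}\ge\lambda/2$. If $\hat\Theta^s_{ij}=0$, then $Z^s_{ij}\ge0{\cdot}23\gamma\lambda$. In both cases $Z^s_{ij}\ge\lambda/5$, and so
$$\zeta_s\ge0{\cdot}98\lambda/5-0{\cdot}02\lambda\ge\lambda/6.$$
The result follows from (A7), since $m\lambda\ge c\min(d\lambda,1)$. $\square$

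*Proof of Theorem 3.* The assumptions on $n$ imply that $d$ is large. Write $m=3^r$, index the leaves of each star by $\mathbb F_3^r$, and put
$$W_{ij}=-2\cos(2\pi\,i^{\mathrm T}j/3)\in\{-2,1\}.$$
This is $-2$ times the real part of a Fourier matrix, so $\|W\|\le2m^{1/2}$. The mean of $\mathrm{sign}(W_{ij})$ is $1/3-4/(3m)$. Set $\Theta^*_{ij}=\theta W_{ij}$ on $T$, where $\theta=\delta/(2m^{1/2})$. All nonzero entries of $\Theta^*$ are then at least $cd^{-1/2}$ in absolute value.

By Lemma A3, the Frobenius error of $\hat\Theta^1$ on $U\times U$ is at most $C\lambda N\le C\delta$. Hence all but $Cm$ pairs in $T$ have error less than $\theta$. These pairs have the correct sign and satisfy $|\hat\Theta^1_{ij}|<3\theta$. Thus $\zeta_1\ge\lambda(1/3-C/m)\ge\lambda/6$, and (A7) applies.

Finally, $m^{3/2}\lambda$ is at least a fixed multiple of $\min(d^{3/2}\omega,c_0^{-1/2})$. This is as large as we wish when $n/(d^3\log p)$ and $c_0$ are small enough. Then (A7) gives $|\hat\Theta^1_{12}|>3\theta$, so every threshold that removes the false edge $(1,2)$ also removes a true edge. $\square$

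*Proof of Theorem 2(b).* Let $\Theta^*=D^2$, where $D$ is diagonal with its first $q$ entries equal to 1 and the others equal to $M^{-1/2}$. The data matrix is $XD^{-1}$ with $X$ standard Gaussian. Take $B$ from Lemma A4 and put
$$\Theta=\tau D^2+8DBD,\qquad0<\tau<1.$$
This matrix is feasible if $\epsilon\le\tau/M$. We bound the three terms of the objective at $\Theta$.

First, $DBDx_i=0$ for every observation. By (A5), convexity, (A4) and Lemma A1,
$$\langle A(\Theta),\hat\Sigma\rangle\le\langle A(\tau D^2),\hat\Sigma\rangle\le\tau\langle A(D^2),\hat\Sigma\rangle\le\tau C_Mp$$
on the event $\mathrm{tr}\,\hat\Sigma\le2Mp$, whose probability tends to one. Here $C_M$ depends only on $M$.

Second, $\Theta$ has eigenvalues in $[\tau/M,49]$. Convexity of $b$ and Lemma A1 give
$$b(\Theta)\le b(8D^2)-\langle K(\Theta),\Theta-8D^2\rangle\le b(8D^2)+8p^{1/2}\|K(\Theta)\|\,\|B-I\|_{\mathrm F}=b(8D^2)+o(p).$$

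Third, whatever the weights, the penalty is at most
$$8\lambda(M^{-1/2}\|V\|_1+2p)\le96C_1M^{-1/2}p+o(p).$$

Choose $M$ large, then $\tau$ small, and then $n$ large. The objective at $\Theta$ is now at most $b(8D^2)+p/8$. Since $A\succeq0$ and the penalty is nonnegative,

$$b(\hat\Theta^s)\le b(8D^2)+p/8\qquad(s=1,\dots,p).\tag{A9}$$

Suppose that $\mathrm{diag}(\hat\Theta^s)\preceq2D^2$. Averaging over sign changes, and using $\nabla b\prec0$ and convexity, we get
$$b(\hat\Theta^s)\ge b\{\mathrm{diag}(\hat\Theta^s)\}\ge b(2D^2)\ge b(8D^2)+6\sum_{j\le q}K_{jj}(8D^2).$$
For $j\le q$, (A4), (A5) and convexity give
$$64K_{jj}(8D^2)\ge A_{jj}(8D^2)\ge A_{jj}(8I)\ge8A_{jj}(I)\ge4.$$
Hence $b(\hat\Theta^s)\ge b(8D^2)+3q/8$, contradicting (A9). Some $\hat\Theta^s_{jj}$ therefore exceeds $2\Theta^*_{jj}$, and the error is at least $1/M$. $\square$

### Proof of Lemma A1

The argument resembles those for self-concordant functions (Nesterov & Nemirovskii, 1994). Consider any loss satisfying Conditions 1–3, at $\Theta=I$. Let $P$ be a rank-one projection and put $Q=I-P$. Diagonalizing $QYQ$ and using Theorem 1(a), we have
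$$|H(QYQ,P)|\le-\|Y\|H(Q,P)=\|Y\|\{H(P,P)-\langle K,P\rangle\}\le\|Y\|\,\|\Gamma_I\|.$$
Also $\|Y-QYQ\|_{\mathrm F}\le2^{1/2}\|Y\|$. Summing over the spectral projections of $\Delta^2$ gives
$$|H(Y,\Delta^2)|\le(1+2^{1/2})\|\Gamma_I\|\,\|Y\|\,\|\Delta\|_{\mathrm F}^2.$$

By (A1) and $A''[\Delta,\Delta]\succeq0$, the first term in (A3) is at most $\|\Gamma_I\|\|Y\|\|\Delta\|_{\mathrm F}^2$ in absolute value. The last term is at most four times this quantity. Thus $\|\partial_Y\Gamma\|\le10\|\Gamma\|\|Y\|$ at the identity.

Congruence by $\Theta^{1/2}$ now gives $\|\partial_Y\Gamma_\Theta\|\le10M'^5\|\Gamma_\Theta\|\|Y\|$ on the stated set, which is convex. Since $\|\Gamma_I\|\le2$, Grönwall's inequality along segments from $I$ bounds $\|\Gamma_\Theta\|$, and hence its derivative. Theorem 1(b) with $\Delta=vv^{\mathrm T}$ then bounds $\|K(\Theta)\|$. $\square$

### Proof of Lemma A2

Let $F_a$ be the $p\times2$ matrix $(e_a,f_a)$. For a symmetric $2\times2$ matrix $Y$ and $a\ne a'$, put $Y^{aa'}=F_aYF_{a'}^{\mathrm T}+F_{a'}YF_a^{\mathrm T}$. These are exactly the symmetric matrices that change sign when either star is negated, and that are fixed by permuting leaves within a star and by exchanging the two stars. By symmetry,
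$$\Gamma_{\Theta_0}Y^{aa'}=(\Lambda Y)^{aa'}$$
for one self-adjoint operator $\Lambda$, whose eigenvalues lie in $[1/2,3]$. Let $e=(1,0)^{\mathrm T}$ and $f=(0,1)^{\mathrm T}$. Then $g_0,g_1,g_2$ are the entries of $\Lambda^{-1}(ee^{\mathrm T})$, so they are at most 2 in absolute value.

Put $\Omega=I_2+\mu[e,f]$, and let $u,v\in\mathbb R^2$ be unit vectors with $u^{\mathrm T}\Omega^{-1}v=0$. The vectors $\bar u=\sum_aF_au$ and $\bar v=\sum_aF_av$ satisfy $\bar u^{\mathrm T}\Theta_0^{-1}\bar v=0$. We can write
$$\bar u\bar u^{\mathrm T}=D_u+\sum_{a<a'}(uu^{\mathrm T})^{aa'},$$
where $D_u$ is block diagonal and $\|D_u\|_{\mathrm F}^2=k$, and similarly for $\bar v$. Theorem 1(a) gives
$$0\ge H_{\Theta_0}(D_u,D_v)+k(k-1)\langle\Lambda(uu^{\mathrm T}),vv^{\mathrm T}\rangle.$$
Hence $\langle\Lambda(uu^{\mathrm T}),vv^{\mathrm T}\rangle\le\eta$, where $\eta=3/(k-1)\le\mu^2/256$.

Define $\tilde\Lambda Y=\Lambda Y-\eta\,\mathrm{tr}(Y)I_2$. This operator has eigenvalues in $[1/4,3]$, and $\langle\tilde\Lambda(uu^{\mathrm T}),vv^{\mathrm T}\rangle\le0$ whenever $u^{\mathrm T}\Omega^{-1}v=0$.

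Let $Y=\tilde\Lambda^{-1}(ee^{\mathrm T})$. Simultaneous diagonalization gives $\Omega=\sum_{i=1}^2u_iu_i^{\mathrm T}$ and $Y=\sum_{i=1}^2y_iu_iu_i^{\mathrm T}$, with $u_1^{\mathrm T}\Omega^{-1}u_2=0$. Then
$$\sum_jh_{ij}y_j=(e^{\mathrm T}u_i)^2,\qquad h_{ij}=\langle\tilde\Lambda(u_ju_j^{\mathrm T}),u_iu_i^{\mathrm T}\rangle.$$
The matrix $(h_{ij})$ is positive definite, with $h_{12}\le0$ and $h_{ii}\le3(1+\mu)^2\le4$. Its inverse has nonnegative entries, so $y_i\ge0$, and then $y_i\ge(e^{\mathrm T}u_i)^2/4$. By the Cauchy–Schwarz inequality,
$$f^{\mathrm T}Yf\ge\tfrac14\sum_i(e^{\mathrm T}u_i)^2(f^{\mathrm T}u_i)^2\ge\tfrac18(e^{\mathrm T}\Omega f)^2=\mu^2/8.$$
Since $\|\Lambda^{-1}-\tilde\Lambda^{-1}\|\le16\eta$, we conclude that $g_2\ge\mu^2/16$. $\square$

### Proof of Lemma A3

We use a primal-dual witness construction, as in Ravikumar et al. (2011). Let $\mathcal B$ be the space of symmetric matrices whose off-diagonal entries vanish outside $U\times U$. Let $\bar\Sigma$ be the projection of $\hat\Sigma$ onto $\mathcal B$. For $\Theta\in\mathcal B$, sign symmetry shows that $L(\Theta,\hat\Sigma)=L(\Theta,\bar\Sigma)$ and that $\Gamma_\Theta$ preserves $\mathcal B$.

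Put $E=-\Theta^*(\bar\Sigma-\Sigma^*)\Theta^*$. Apply Bernstein's inequality to the sample covariances of $x_i$ and of $\Theta^*x_i$. For large $C_1$, with probability at least $1-1/p$, both $\|\bar\Sigma-\Sigma^*\|_\infty$ and $\|E\|_\infty$ are at most $\lambda/100$. We work on this event, which depends only on $\bar\Sigma$.

For small $c_1$, the matrix $\tilde\Theta=\bar\Sigma^{-1}$ satisfies $\|\tilde\Theta-\Theta^*\|\le\lambda N\le r_0/4$. Moreover,
$$\tilde\Theta-\Theta^*-E=\Theta^*(\bar\Sigma-\Sigma^*)\tilde\Theta(\bar\Sigma-\Sigma^*)\Theta^*$$
has Frobenius norm at most $\lambda^2N^2$ on $U\times U$.

Run (1) with the extra constraint $\Theta\in\mathcal B$, and call the iterates $\bar\Theta^s$. On the ball $\|\Theta-\tilde\Theta\|_{\mathrm F}\le r_0/4$ we have $\bar\Sigma\succeq\Theta^{-1}/2$. Since $A''\succeq0$ and $b''\ge0$, the Hessian of $L(\cdot,\bar\Sigma)$ there is at least $\Gamma_\Theta/2$, and so its eigenvalues are at least $1/4$. This loss is minimized at $\tilde\Theta$, and the penalty is $\lambda N$-Lipschitz on $\mathcal B$. Hence $\bar\Theta^s$ is unique and interior to the constraint, and $\Delta=\bar\Theta^s-\tilde\Theta$ has $\|\Delta\|_{\mathrm F}\le8\lambda N$.

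By (A2), the optimality condition is
$$\Delta+\Delta\bar\Sigma\Delta=-\Gamma_{\bar\Theta^s}^{-1}Z^s.$$
As $\|\bar\Theta^s-\Theta^*\|\le9\lambda N$, Lemma A1 yields the stated expansion for $\bar\Theta^s$.

It remains to show that $\hat\Theta^s=\bar\Theta^s$. Fix $j\notin U$ and $i\ne j$. By sign symmetry, $\Gamma_{\bar\Theta^s}[e_i,e_j]=[v,e_j]$ with $\|v\|\le3$, where $v$ is supported on $U$ if $i\in U$ and on $\{i\}$ otherwise. Let $X$ be the data matrix and $\xi_j$ its $j$th column. By (A2), the $(i,j)$ entry of $\nabla L(\bar\Theta^s,\hat\Sigma)$ is $y^{\mathrm T}\xi_j/n$, where $y=\bar\Theta^s_{jj}X\bar\Theta^sv$. The support of $v$ and the bound $\|\bar\Sigma\|\le2$ give $\|y\|^2\le Cn$.

Condition on $\|\xi_j\|$ and on the other columns. Then $\bar\Sigma$, $\bar\Theta^s$ and $y$ are fixed, while $\xi_j$ is uniform on a sphere of radius at most $2n^{1/2}$. The gradient entry is therefore at most $C\omega\le\lambda/2$ in absolute value, except with probability $2p^{-4}$.

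Take a union bound over $i$, $j$ and $s$. All these entries have weight $w(0)=1$, so dual feasibility is strict. By induction on $s$, every minimizer in (1) lies in $\mathcal B$ and equals $\bar\Theta^s$. $\square$

### Proof of Lemma A4

We take $p=2q$ and obtain $\|R\|_{\mathrm F}\le1$. For odd $p$, append a zero row and column to $B$ and $V$.

Put $\rho=\omega/6$. Let $\phi_\rho(x,y)$ be the density of two standard normal vectors in $\mathbb R^n$ with cross-covariance $\rho I$, relative to that of two independent ones. By Mehler's formula, the integral operator with kernel $\phi_\rho$ has eigenvalue $\rho^l$ on the Hermite polynomials of degree $l$, a space of dimension at most $n^l$. Define
$$\psi=(\phi_\rho-\phi_{-\rho})/(2\rho),\qquad\psi_3(x,y)=\psi(x,y)-x^{\mathrm T}y.$$
For independent standard normal $x$ and $y$, we have $E|\psi|\le1/\rho$ and $E\{\psi(x,y)y\mid x\}=x$. The nonzero eigenvalues of $\psi_3$ are $\rho^{l-1}$ for odd $l\ge3$. A Gaussian integral gives, for large $n$,
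$$E\phi_\rho^4=(1-\rho^2)^{-3n/2}(1-9\rho^2)^{-n/2}\le e^{7n\rho^2}\le p^{1/4}.$$
Hence $E\psi^4$ and $E\psi_3^4$ are at most $Cn^2p^{1/4}$.

Let $\xi_i$ be the columns of $X$. Set $V_{ij}=V_{ji}=\psi(\xi_i,\xi_j)/q$ for $i\le q<j$, and set the other entries to zero. Then $E\|V\|_{\mathrm F}^2\le Cnp^{1/8}=o(p^{1/2})$. Also $\|V\|_1/p$ has mean at most $1/\rho$ and variance at most $2E\psi^2/q=o(1)$. This gives both bounds on $V$.

Write $V=V_1+V_3$ according to $\psi=x^{\mathrm T}y+\psi_3$. In the expansion of $\mathrm{tr}\,V_3^4$, separate the terms with four distinct indices and apply Hölder's inequality to the others. We obtain
$$E\,\mathrm{tr}\,V_3^4\le2\sum_{l\ge3}n^l\rho^{4(l-1)}+4E\psi_3^4/q\le C(\log p)^4/n+Cp^{-1/12}=o(1).$$
So, with probability tending to one, $\|V_3\|\le1$ and the singular values of $X$ lie in $[p^{1/2}/2,2p^{1/2}]$.

Let $\Pi$ be the projection onto the row space of $X$, and put
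$$B=(I-\Pi)(I-V)(I-\Pi).$$
Then $XB=0$. With $J=\mathrm{diag}(I_q,-I_q)$ we have $V_1=(X^{\mathrm T}X-JX^{\mathrm T}XJ)/p$. Thus $(I-\Pi)V_1(I-\Pi)\preceq0$ and $\|V_1\|\le4$, which gives $0\preceq B\preceq6I$.

Finally, $R=B-I+V$ satisfies
$$\|R\|_{\mathrm F}^2\le4\|(I-V)\Pi\|_{\mathrm F}^2\le16\|(I-V)X^{\mathrm T}\|_{\mathrm F}^2/p.$$
Given $\xi_i$, the $i$th row of $(I-V)X^{\mathrm T}$ is an average of $q$ independent centred vectors. Its expected squared norm is at most $E(\psi^2\|y\|^2)/q\le Cn^2p^{-7/8}=o(1)$. Markov's inequality completes the proof. $\square$

### Proof of Proposition 1

Index the variables by $0,1,\dots,m$ and two further labels $i,j$. Let $X_u=\beta_uX_0+\eta_u$ for $u\ne0$, where $X_0$ and the $\eta_u$ are independent centred Gaussians and every $X_u$ has unit variance. Take $\beta_1=\dots=\beta_m=m^{-1/2}$, $\beta_i=m^{-1/4}$ and $\beta_j=0$.

Let $S$ contain the diagonal, all edges at $0$, and the edges from $j$ to $1,\dots,m$. An arbitrarily small perturbation of the precision matrix has support exactly $S$. By continuity, it suffices to evaluate both constants with this $S$ at the unperturbed covariance matrix $\Sigma$.

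Let $(X',\eta')$ be an independent copy of $(X,\eta)$. The products $X_uX'_v$ have covariance matrix $\Sigma\otimes\Sigma$. For $(u,v)\notin S$,
$$X_uX_v'=\beta_uX_0X'_v+\beta_vX_uX'_0-\beta_u\beta_vX_0X'_0+\eta_u\eta'_v,$$
and the last term is uncorrelated with the products indexed by $S$. The first constant is therefore at most $3m^{-1/4}$.

In $\Sigma\otimes I+I\otimes\Sigma$, the indices $(u,j)$ with $u\ne j$ form a separate diagonal block. Let $U=\{0,\dots,m\}$. The coefficient vector for $e=(i,j)$ is $\beta_iy$, where $(\Sigma_{UU}+I)y=\Sigma_{U0}$. Substitution shows that
$$y_0=\frac{2-1/m}{5-2/m},\qquad y_1=\dots=y_m=\frac{m^{-1/2}}{5-2/m}.$$
The second constant is therefore at least $m^{1/4}/5$. $\square$
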